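\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}

\newcommand{\RR}{\mathbb R}
\newcommand{\NN}{\mathbb N}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\EE}{\mathbb E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cR}{\mathcal R}
\newcommand{\cT}{\mathcal T}
\newcommand{\drm}{\mathrm d}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sgn}{sgn}
\numberwithin{equation}{section}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
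\newtheorem{remark}{Remark}

\title{\textbf{Rigidity of Certainty Equivalence in Scalar Linear-Quadratic Control with Counting-Process Observations}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study linear-quadratic control of a scalar jump-diffusion observed through finitely many counting processes. We assume nondegenerate Brownian noise, a positive terminal weight, jumps of finite variation, an exponential moment for the jumps and the initial state, and log-intensities in $C_b^\infty$ that are not all constant. Suppose that, in a single such problem, the certainty-equivalent control or another control affine in the conditional mean satisfies the first-order condition of the stochastic maximum principle. We prove that the terminal state estimate is then deterministic and that, if the drift depends on the state, every intensity is even about that value. For injective intensity vectors this never happens, so certainty equivalence is strictly suboptimal for every initial law, horizon, cost and observation rate in this class. If the intensities are also analytic, no Lipschitz feedback of the conditional mean is optimal. An example shows that the symmetric exception does occur. The results decide the linear-quadratic example of Xiong and Yang, whose linear adjoint ansatz turns out to have no solution.
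\end{abstract}

\noindent\textbf{Keywords:} Certainty equivalence; separation theorem; partially observed control; counting-process observations; stochastic maximum principle; nonlinear filtering.

\section{Introduction}\label{sec:intro}

When a controller learns about a hidden state from events whose rates depend on that state, each action has two effects. It moves the state, and it changes how informative later events will be. This is the dual effect of \citet{feldbaum}. The usual design for a linear-quadratic (LQ) problem ignores the second effect and inserts the conditional mean of the state into the feedback law of the fully observed problem. The result is the certainty-equivalent (CE) control. We ask when it is optimal.

Positive answers are known for special observation structures. For linear observations in white noise, the separation theorem of \citet{wonham} gives an optimal control that is a function of the conditional mean, and for quadratic costs this is the CE control. \citet{georgiou} treat linear observations with martingale noise. \citet{snyder} proved certainty equivalence for a space-time point process whose intensity has a Gaussian profile centered at a linear function of the state. Their marks range over a continuum, whereas in the transaction model of \citet{zeng} the marks lie on a finite price grid.

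Negative answers are more delicate. \citet{barshalom} asserted, in discrete time, that certainty equivalence holds exactly when there is no second-order dual effect. \citet{derpich} showed that the necessity part is false. Thus the presence of a dual effect does not prove that the CE control fails in a given problem; see also \citet{wang}. For discrete-time systems whose observation matrix depends directly on the input, \citet{sattar} show that the optimal control is in general not affine in the estimate, and \citet{maynard} study the resulting performance gaps. \citet{bozkurt} bound the loss of CE policies from above.

The closest work is that of \citet{xiongyang}, who prove a stochastic maximum principle for counting observations with state-dependent intensities. For a scalar LQ model they derive a compatibility condition for a linear adjoint ansatz, but do not decide whether it can hold. With state-dependent intensities, their simulations cannot distinguish the cost of the CE control from that of the control computed from the maximum principle.

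We decide this question for a large class of intensities, one problem at a time. The initial law, horizon, cost and observation rate are fixed, and none of them is assumed generic, small or large. This is the main difficulty. Optimality cannot be tested on convenient priors, but only on the posteriors that the closed loop reaches, and these are not explicit.

Our results hold under Assumptions~\ref{ass:1} and~\ref{ass:2}. These require nondegenerate Brownian noise, a positive terminal weight, finite-variation jumps, an exponential moment, and log-intensities in $C_b^\infty$ that are not all constant.
\begin{enumerate}
\item If a control that is affine in the conditional mean satisfies the first-order condition, then the terminal estimate is a constant $x_*$. If the drift depends on the state, all intensities are even about $x_*$. No such control satisfies the condition when the intensity vector is injective (Theorem~\ref{th:1}).
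\item If the intensity vector is analytic and injective, then no feedback of the conditional mean that is continuous in time and Lipschitz in the mean satisfies the first-order condition (Theorem~\ref{th:2}).
\item Both results apply to the model of \citet{xiongyang} (Corollary~\ref{cor}). For a class of symmetric problems with small terminal weight, the CE control is optimal (Proposition~\ref{prop}).
\end{enumerate}

The first-order condition forces a rational identity among finitely many moments of the terminal filter. We show that such an identity must survive a large family of changes of density, and we then obtain a contradiction from its poles. The use of Lie brackets of filtering operators comes from the theory of finite-dimensional filters \citep{hms,cmm}. Conjugation of the generator by exponential multipliers is also used in bilinear control \citep{duca}. Two further obstacles arise here: counts are nonnegative integers, and the feedback makes the unnormalized filter nonlinear. We remove them with theorems of Carlson and Krein on entire functions.

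Section~\ref{sec:form} sets up the problem, Section~\ref{sec:main} proves the two theorems, and Section~\ref{sec:app} treats the examples. Section~\ref{sec:concl} lists what remains open. Appendix~\ref{app} contains the deferred proofs.

\section{Problem formulation and preliminaries}\label{sec:form}
\subsection{Problem formulation}

Fix $T>0$. Let $W$ be a Brownian motion, $\bar N$ a Poisson random measure with intensity $\nu(\drm\zeta)\drm t$, and $X(0)$ a real random variable with law $\mu$, all independent. The state satisfies
\begin{equation}\label{eq:state}
\drm X(t)=\bigl(AX(t)+b+Bu(t)\bigr)\drm t+\sigma\,\drm W(t)+\int_\RR\zeta\,\bar N(\drm\zeta,\drm t),
\end{equation}
with constant real coefficients. The controller observes counting processes $Y=(Y_1,\dots,Y_n)$, where $Y_k$ has intensity $\lambda_k(X(t-))$. We write
\[
\lambda=(\lambda_1,\dots,\lambda_n),\qquad a=\sum_k\lambda_k,\qquad f_k=\log\lambda_k,\qquad \ell_k=f_k',\qquad \lambda^\theta=e^{\theta\cdot f}.
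\]
The cost is
\begin{equation}\label{eq:cost}
J(u)=\EE\Bigl[G\bigl(X(T)-\bar x\bigr)^2+\int_0^T\bigl(q_2X(t)^2+q_1X(t)+u(t)^2\bigr)\drm t\Bigr].
\end{equation}
Let $\cA$ be the space of real smooth functions whose derivatives of all orders $\ge0$ grow at most polynomially. Let $C_b^\infty$ be the subspace for which they are all bounded. We put $\NN=\{0,1,\dots\}$.

\begin{assumption}\label{ass:1}
We have $\sigma>0$, $B\ne0$, $G>0$ and $q_2\ge0$. For some $c>0$,
\[
\int_{|\zeta|\le1}|\zeta|\,\nu(\drm\zeta)+\int_{|\zeta|>1}e^{c|\zeta|}\nu(\drm\zeta)+\int e^{c|x|}\mu(\drm x)<\infty .
\]
\end{assumption}

\begin{assumption}\label{ass:2}
The functions $f_1,\dots,f_n$ belong to $C_b^\infty$, and at least one of them is not constant.
\end{assumption}

\begin{remark}
A deterministic initial state and $\nu=0$ are allowed. The compensator of the jumps can be absorbed in $b$, and a positive weight on $u^2$ can be absorbed in $B$.
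\end{remark}

\subsection{Reference-measure formulation}

Under the reference measure $\QQ$, the $Y_k$ are independent unit-rate Poisson processes, independent of $(X(0),W,\bar N)$. A control is a process with square-integrable paths that is predictable for the filtration $(\cF^Y_t)$ of $Y$. It determines the physical measure $\drm\PP=M(T)\drm\QQ$, where
\[
M(t)=\exp\Bigl(\sum_k\int_0^tf_k(X(s-))\,\drm Y_k(s)+\int_0^t\bigl(n-a(X(s))\bigr)\drm s\Bigr).
\]
The symbol $\EE$ refers to $\PP$. A control is admissible if $\EE\int_0^Tu^2\drm t<\infty$. We decompose
\[
X=\xi+z^u,\qquad z^u(t)=\int_0^te^{A(t-s)}Bu(s)\,\drm s .
\]
The uncontrolled state $\xi$ has the same law under $\PP$ and $\QQ$, because $\EE^\QQ[M(T)\mid\xi]=1$. Let $\Pi(t)$ be the conditional law of $X(t)$ given $\cF_t^Y$, and let $\widehat X(t)$ be its mean.

We call $u$ \emph{stationary} if $\frac{\drm}{\drm\epsilon}J(u+\epsilon v)|_{\epsilon=0}=0$ for every bounded $(\cF^Y_t)$-predictable $v$. In the setting of \citet[Section~3]{xiongyang}, the duality computation given there shows that this is their conditional Hamiltonian condition.

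Let $K_1(t)x+K_0(t)$ be the optimal feedback of the fully observed problem. The Riccati equation gives $K_0,K_1\in C^1[0,T]$ and $K_1(T)x+K_0(T)=-BG(x-\bar x)$. Completion of squares gives
\begin{equation}\label{eq:square}
J(u)=J_0+\EE\int_0^T\bigl(u(t)-K_1(t)X(t)-K_0(t)\bigr)^2\drm t ,
\end{equation}
where $J_0$ does not depend on $u$.

A control is \emph{separated} if $u(t)=U(t,\widehat X(t-))$, where $U$ is continuous and is Lipschitz in its second variable, uniformly in $t$. It is \emph{affine} if, in addition, each $U(t,\cdot)$ is affine. The CE control corresponds to $U(t,m)=K_1(t)m+K_0(t)$. The derivative above exists at every separated control (see the proof of Lemma~\ref{lem:term}), so an optimal separated control is stationary.

For a finite positive measure $\rho$, write $\rho(\varphi)=\int\varphi\,\drm\rho$, $\bar\rho=\rho/\rho(1)$ and $m(\rho)=\bar\rho(x)$. The symbols $\EE_\rho$ and $\Cov_\rho$ refer to $\bar\rho$. A \emph{history} $\omega$ up to time $t$ is a finite list of counts $(t_i,k_i)$ with $0\le t_1\le\dots\le t_N\le t$. Ties are allowed. For a separated control, the unnormalized filter is defined by
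\begin{equation}\label{eq:loop}
\begin{aligned}
\rho_t^\omega(\varphi)&=\EE^\QQ\Bigl[\varphi\bigl(\xi(t)+z(t)\bigr)\,e^{-\int_0^ta(\xi(s)+z(s))\drm s}\prod_{t_i\le t}\lambda_{k_i}\bigl(\xi(t_i)+z(t_i)\bigr)\Bigr],\\
\dot z(t)&=Az(t)+BU\bigl(t,m(\rho^\omega_t)\bigr),\qquad z(0)=0 .
\end{aligned}
\end{equation}
For $u\in\RR$ and $\varphi\in\cA$, set
\[
L_u\varphi=\tfrac12\sigma^2\varphi''+(Ax+b+Bu)\varphi'+\int\bigl(\varphi(\cdot+\zeta)-\varphi\bigr)\nu(\drm\zeta)-a\varphi .
\]
Assumptions~\ref{ass:1} and~\ref{ass:2} are in force from now on. Lemmas stated without proof are proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:loop}
System \eqref{eq:loop} has a unique solution for every history. Along the observed history, $\Pi(t)=\bar\rho^\omega_t$. Moreover:
\begin{enumerate}
\item For fixed marks $k_i$ and $\varphi\in\cA$, the value $\rho_t^\omega(\varphi)$ is continuous on $\{0\le t_1\le\dots\le t_N\le t\le T\}$.
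\item A count in channel $k$ replaces $\rho$ by $\lambda_k\rho$. Between counts, $\frac{\drm}{\drm t}\rho^\omega_t(\varphi)=\rho^\omega_t(L_{u(t)}\varphi)$.
\item The measure $\rho_T^\omega$ has an exponential moment, and a density that is bounded away from zero on compact sets.
\item If the system is started at time $s$ from a law $\pi$ with finite moments, then $\sup_{s\le t\le T}\EE|X(t)|^p\le C_p\,\pi(1+|x|^p)$ for $p\ge1$.
\end{enumerate}
\end{lemma}

\section{Rigidity of certainty equivalence}\label{sec:main}
\subsection{The stationarity condition near the horizon}

Define
\begin{equation}\label{eq:Theta}
\Theta(\rho)=\sum_{k=1}^n\bar\rho\Bigl(\lambda_k'\bigl[(x-m(\rho))^2-(x-m(\lambda_k\rho))^2\bigr]\Bigr).
\end{equation}
The observations reduce the expected conditional variance at the rate $\sum_k\bar\rho(\lambda_k)(m(\lambda_k\rho)-m(\rho))^2$. The number $\Theta(\rho)$ is the derivative of this rate when $\rho$ is translated.

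\begin{lemma}\label{lem:term}
Suppose that a separated control is stationary. There are constants $C,p$ such that, for every $t\le T$, every history $\omega$ up to $t$, and $\rho=\rho_t^\omega$,
\begin{equation}\label{eq:term}
\Bigl|U(t,m(\rho))-K_1(t)m(\rho)-K_0(t)-\tfrac14B^3G^2(T-t)^2\Theta(\rho)\Bigr|\le C(T-t)^{5/2}\bar\rho(1+|x|^p).
\end{equation}
\end{lemma}

In particular, a stationary separated control satisfies, for all $\omega$,
\begin{equation}\label{eq:uT}
U(T,m(\rho_T^\omega))=u_*(\rho_T^\omega),\qquad\text{where } u_*(\rho):=-BG\bigl(m(\rho)-\bar x\bigr).
\end{equation}
The CE control satisfies \eqref{eq:uT} by definition.

\subsection{Identities satisfied by the terminal filter}

In this subsection we fix a separated control that satisfies \eqref{eq:uT}. We use two facts about entire functions. The first is Carlson's theorem \citep[Theorem~9.2.1]{boas}, applied one variable at a time:
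\begin{quote}
An entire function on $\mathbb C^d$ that is bounded by $C(1+|\theta|)^Ce^{C|\operatorname{Re}\theta|}$ and vanishes on $\NN^d$ is identically zero.
\end{quote}
The second is the following consequence of Krein's theorem.

\begin{lemma}\label{lem:krein}
Let $\rho$ be a finite positive measure with an exponential moment, and let $g$ be bounded, real and measurable. If $t\mapsto m(e^{tg}\rho)$ extends from $\RR$ to an entire function, then it is constant.
\end{lemma}

A \emph{moment polynomial} is a real polynomial in finitely many quantities $\bar\rho(\varphi)$ with $\varphi\in\cA$. Put
\[
\cR=\{\lambda^\eta\rho_T^\omega:\ \eta\in\RR^n,\ \omega\text{ has no count at }T\}.
\]
For $\eta\in\NN^n$, the measure $\lambda^\eta\rho_T^\omega$ is the filter after $\eta_k$ further counts in each channel $k$ at time $T$. We call such a group of simultaneous counts a \emph{burst}. After clearing denominators, Carlson's theorem shows that a moment polynomial which vanishes at every $\rho_T^\omega$ vanishes on $\cR$.

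Call $\rho\in\cR$ \emph{responsive} if $\vartheta\mapsto m(\lambda^\vartheta\rho)$ is not constant on $\RR^n$. Let $\cR'$ be the set of responsive measures if there are any, and let $\cR'=\cR$ otherwise. Let $\cJ$ be the ideal of moment polynomials that vanish on $\cR'$.

If $P(\rho)=p(\rho(\varphi_1),\dots,\rho(\varphi_r))$ with $p$ smooth, its differential at $\rho$ is the test function $\drm P_\rho=\sum_i(\partial_ip)\varphi_i\in\cA$. A linear operator $D$ on $\cA$ induces the derivation
\[
\widehat DP(\rho)=\rho(D\,\drm P_\rho).
\]
It sends $\rho(\varphi)$ to $\rho(D\varphi)$, preserves moment polynomials, and satisfies $[\widehat D_1,\widehat D_2]=\widehat{[D_1,D_2]}$. We call $D$ \emph{tangent} if $\widehat D\cJ\subset\cJ$. The tangent operators form a Lie algebra.

Let $\cG$ be the space of all $g\in C_b^\infty$ for which multiplication by $g$ is tangent. It contains the constants. It also contains each $f_k$, since $\lambda^\eta\cR'=\cR'$. Let $\overline\cG$ be the space of a.e.\ limits of uniformly bounded sequences in $\cG$. Then
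\begin{equation}\label{eq:tilt}
P(e^g\rho)=0\qquad\text{for all }P\in\cJ,\ \rho\in\cR',\ g\in\overline\cG .
\end{equation}
Indeed, for $g\in\cG$ the function $t\mapsto P(e^{tg}\rho)$ is real analytic, and its derivatives at $0$ are $\widehat g^{\,j}P(\rho)=0$. Dominated convergence gives the general case.

For $F\in C_b^\infty$ and $\beta\in\RR$, define the operator
\[
\Xi_{F,\beta}=F'\,(\sigma^2\partial+Ax+\beta)+\tfrac12\sigma^2F'',\qquad\partial=\frac{\drm}{\drm x}.
\]
The next lemma obtains tangent directions by moving counts in time.

\begin{lemma}\label{lem:tan}
For $\rho\in\cR$ and $\varphi\in\cA$, consider the condition
\begin{equation}\label{eq:const}
\vartheta\longmapsto\rho\bigl(\lambda^\vartheta L_{u_*(\lambda^\vartheta\rho)}(\lambda^{-\vartheta}\varphi)\bigr)\quad\text{is constant on }\RR^n .
\end{equation}
\begin{enumerate}
\item If $\rho\in\cR'$ and $P\in\cJ$, then $\varphi=\drm P_\rho$ satisfies \eqref{eq:const}.
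\item Condition \eqref{eq:const} implies $\rho(\Xi_{f_k,\beta}\varphi)=0$ for all $k$, where $\beta=b+Bu_*(\rho)$. If $\rho$ is responsive, it also implies $\rho(\varphi')=0$ and $\rho(\ell_k\varphi)=0$ for all $k$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Write $\rho=\lambda^\eta\rho_0$, where $\rho_0=\rho_T^\omega$ and $\omega$ has no count at $T$. Define
\[
w_\theta(\varphi)=\rho_0\bigl(\lambda^\theta L_{u_*(\lambda^\theta\rho_0)}(\lambda^{\eta-\theta}\varphi)\bigr).
\]
Take $\theta^1,\theta^2\in\NN^n$ and small $s_1,s_2\ge0$. Add to $\omega$ a burst $\theta^1$ at time $T-s_1-s_2$ and a burst $\theta^2$ at time $T-s_2$. Multiply the resulting terminal filter by $\lambda^{\eta-\theta^1-\theta^2}$, and call the result $\rho^{s_1,s_2}\in\cR$. Lemma~\ref{lem:loop}(1)--(2) and \eqref{eq:uT} give
\begin{equation}\label{eq:move}
\rho^{s_1,s_2}(\varphi)=\rho(\varphi)+s_1(w_{\theta^1}-w_0)(\varphi)+s_2(w_{\theta^1+\theta^2}-w_0)(\varphi)+o(s_1+s_2).
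\end{equation}
Responsiveness is an open condition, so $\rho^{s_1,0}\in\cR'$ for small $s_1$. Differentiating $P(\rho^{s_1,0})=0$ gives $w_\theta(\drm P_\rho)=w_0(\drm P_\rho)$ for all $\theta\in\NN^n$. After multiplication by $\rho_0(\lambda^\theta)$, Carlson's theorem extends this to $\theta\in\RR^n$. Substituting $\theta=\eta+\vartheta$ gives \eqref{eq:const}.

(2) Put $\psi=\vartheta\cdot f$. Expanding $e^\psi L_u(e^{-\psi}\varphi)$ turns \eqref{eq:const} into
\begin{equation}\label{eq:split}
-B^2G\bigl(m(\lambda^\vartheta\rho)-m(\rho)\bigr)\,\rho(\varphi'-\psi'\varphi)=\rho(\Xi_{\psi,\beta}\varphi)-\tfrac12\sigma^2\rho(\psi'^2\varphi)-I(\vartheta),
\end{equation}
where
\[
I(\vartheta)=\iint\bigl(e^{\psi(x)-\psi(x+\zeta)}-1\bigr)\varphi(x+\zeta)\,\nu(\drm\zeta)\rho(\drm x).
\]
The right side of \eqref{eq:split} is entire in $\vartheta$.

Suppose that $\rho$ is responsive. The vectors $e\in\RR^n$ for which $t\mapsto m(\lambda^{te}\rho)$ is not constant form a nonempty open set. Fix such an $e$. If the affine function $\rho(\varphi')-t\rho((e\cdot\ell)\varphi)$ were not identically zero, we could divide \eqref{eq:split} by it. Its only possible zero is real, and $m(\lambda^{te}\rho)$ is analytic on the real axis. So $m(\lambda^{te}\rho)$ would be entire, contrary to Lemma~\ref{lem:krein}. Hence $\rho(\varphi')=0$ and $\rho(\ell_k\varphi)=0$ for all $k$.

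Thus the left side of \eqref{eq:split} is zero whether or not $\rho$ is responsive, and the right side vanishes on $\mathbb C^n$. Take $\vartheta=i\tau e$ with $e\in\RR^n$ and $\tau\to\infty$. Since $\int|\zeta|\nu(\drm\zeta)<\infty$, dominated convergence gives $I(i\tau e)=o(\tau)$. Therefore the quadratic term and the linear term both vanish.
\end{proof}

In the responsive case, the feedback itself makes translations tangent. This produces a whole algebra of tangent multipliers. Let $\cB$ be the $\sigma$-field on $\RR$ generated by all derivatives $f_k^{(j)}$ with $j\ge3$.

\begin{lemma}\label{lem:alg}
Suppose that $\cR$ contains a responsive measure. Then $\Xi_{f_k^{(j)},\beta}$ is tangent for all $k$, all $j\ge0$ and all $\beta\in\RR$. Moreover, $h\in\overline\cG$ and $\ell_kh\in\overline\cG$ for every $h\in L^\infty(\cB)$.
\end{lemma}

The last lemma is the source of the symmetry. For $F\in C_b^\infty$, let $\cB_F$ be the $\sigma$-field generated by the functions $(F'\partial)^jF$, $j\ge0$.

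\begin{lemma}\label{lem:mirror}
Let $F\in C_b^\infty$ be nonconstant, and let $\beta(\rho)$ be an affine function of $m(\rho)$. Suppose that for every $\rho\in\cR'$:
\begin{enumerate}
\item[(a)] $\rho(\Xi_{F,\beta(\rho)}\drm P_\rho)=0$ for all $P\in\cJ$;
\item[(b)] $\EE_\rho[x\mid\cB_F]=m(\rho)$.
\end{enumerate}
Then $Am(\rho)+\beta(\rho)=0$ for every $\rho\in\cR'$. If $A\ne0$, then $F$ is even about $m(\rho)$.
\end{lemma}

\subsection{Main results}

\begin{theorem}\label{th:1}
Let Assumptions~\ref{ass:1} and~\ref{ass:2} hold, and suppose that some affine control is stationary. Then there is a number $x_*$ such that:
\begin{enumerate}
\item[(i)] $\EE\bigl[X(T)\mid\cF_T^Y,\lambda(X(T))\bigr]=x_*$ a.s., and in particular $\widehat X(T)=x_*$;
\item[(ii)] $Ax_*+b=B^2G(x_*-\bar x)$;
\item[(iii)] if $A\ne0$, then $\lambda_k(x_*+y)=\lambda_k(x_*-y)$ for all $k$ and $y$.
\end{enumerate}
Consequently, if $\lambda$ is injective, or if $A\ne0$ and the $\lambda_k$ are not even about a common point, then no affine control is stationary, and the CE control is strictly suboptimal.
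\end{theorem}

\begin{proof}
In Steps 1--3 we assume that $\cR$ contains a responsive measure and reach a contradiction.

\emph{Step 1: a rational identity.} There are two histories, without counts at $T$, that have different terminal means. Otherwise $m$ would be constant on $\cR$, by continuity and Carlson's theorem. Write
\[
U(t,m)-K_1(t)m-K_0(t)=d_1(t)m+d_0(t).
\]
Applying \eqref{eq:term} to these two histories shows that $d_0(t)/(T-t)^2$ and $d_1(t)/(T-t)^2$ converge as $t\uparrow T$. Applying it to all histories, and using continuity, gives constants $c_0,c_1$ with
\begin{equation}\label{eq:affine}
\Theta(\rho_T^\omega)=c_1m(\rho_T^\omega)+c_0\qquad\text{for all }\omega .
\end{equation}
In \eqref{eq:Theta}, constant intensities contribute nothing, and proportional intensities may be added together. In the formula for $\Theta$ we may therefore assume that $\lambda_0:=1,\lambda_1,\dots,\lambda_n$ are pairwise nonproportional, with $n\ge1$. Each new $f_k$ differs from an old one by a constant, so it lies in $\cG$. By \eqref{eq:affine},
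\[
(\Theta-c_1m-c_0)\prod_{k\ge1}\bar\rho(\lambda_k)^2\in\cJ .
\]

\emph{Step 2: its poles.} Fix $\rho\in\cR'$ and $g\in\overline\cG$, and put $\tilde\rho=e^{g}\lambda_1^{-1}\rho$. For a function $\psi$, let $[\psi]$ denote the linear form $h\mapsto\tilde\rho(h\psi)$ on $L^\infty(\cB)$. Then
\begin{equation}\label{eq:forms}
\Theta(h\tilde\rho)=\frac1{[1]}\sum_{k\ge1}\Bigl\{2\Bigl(\frac{[x\lambda_k]}{[\lambda_k]}-\frac{[x]}{[1]}\Bigr)[x\lambda_k']-\Bigl(\frac{[x\lambda_k]^2}{[\lambda_k]^2}-\frac{[x]^2}{[1]^2}\Bigr)[\lambda_k']\Bigr\}.
\end{equation}
By Lemma~\ref{lem:alg} and \eqref{eq:tilt}, this equals $c_1[x]/[1]+c_0$ whenever $h$ is bounded below by a positive constant. Such $h$ form an open set. Multiplication by $[1]^3\prod_{k\ge1}[\lambda_k]^2$ therefore gives a polynomial identity on all of $L^\infty(\cB)$. On the hyperplane $[\lambda_1]=0$ it reads
\[
[x\lambda_1]^2\,[\lambda_1']\,[1]^2\prod_{k\ge2}[\lambda_k]^2=0 .
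\]
One of these linear factors vanishes on the whole hyperplane, so it is a multiple of $[\lambda_1]$. This means that
\begin{equation}\label{eq:list}
\EE_{e^g\rho}[\psi\mid\cB]\ \text{is constant for some }\psi\in\{x,\ \ell_1\}\cup\{\lambda_k/\lambda_1:\ 0\le k\le n,\ k\ne1\}.
\end{equation}
For fixed $\rho$, one $\psi$ works for all $g\in\overline\cG$. If not, choose for each $\psi$ a function $g_\psi$ for which it fails. On the span of the $g_\psi$, each $\psi$ then works only inside the zero set of a nonzero analytic function. Finitely many such sets cannot cover that span.

\emph{Step 3: excluding each factor.} The function $f_1$ is bounded and nonconstant, so it is not a polynomial. Hence $O=\{f_1^{(4)}\ne0\}$ is a nonempty open set, and it belongs to $\cB$. The level sets of $f_1'''$ in $O$ are countable. So the conditional law of $x$ given $\cB$ is purely atomic on $O$.

Suppose that $\psi=\lambda_k/\lambda_1$ works. Taking $g=j\log\psi$ for $j\in\NN$ shows that all conditional moments of $\psi$ under $\bar\rho$ are constant. Thus $\psi$ is independent of $\cB$, and its law is purely atomic. This is impossible, because $\psi$ is strictly monotone on some interval and $\rho$ has a positive density.

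Suppose that $\psi=\ell_1$ works. Choose $E\in\cB$ such that neither $E$ nor its complement is null, and take $g=t\ell_1\mathbf 1_E\in\overline\cG$. Off $E$, the conditional mean of $\ell_1$ does not depend on $t$. Since it is a constant, the same holds on $E$. Differentiating at $t=0$ shows that the conditional variance of $\ell_1$ vanishes on $E$. The same argument applies to the complement. So $\ell_1$ is constant and $f_1$ is affine, which is false.

Hence $\EE_\rho[x\mid\cB]=m(\rho)$ for every $\rho\in\cR'$. Take $F=f_1'''$, so that $\cB_F\subset\cB$. By Lemma~\ref{lem:alg}, Lemma~\ref{lem:mirror} applies with every constant $\beta$. It gives $Am(\rho)+\beta=0$ for all $\beta$, which is the desired contradiction.

\emph{Step 4: the nonresponsive case.} We now have $\cR'=\cR$ and
\begin{equation}\label{eq:silent}
\bar\rho\bigl((x-m(\rho))\lambda^\eta\bigr)=0\qquad\text{for all }\rho\in\cR,\ \eta\in\RR^n .
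\end{equation}
Let $F=f_k$ be nonconstant, and put $g_j=(F'\partial)^jF$ and $\beta(\rho)=b+Bu_*(\rho)$. We show by induction that
\[
g_j\in\cG\qquad\text{and}\qquad\Cov_\rho(x,g_j)=0\ \text{ for all }\rho\in\cR .
\]
For $j=0$ this follows from $f_k\in\cG$ and \eqref{eq:silent}. Assume it for $j$. By Lemma~\ref{lem:tan}, the derivation $\widehat\Xi_{F,0}+\beta\widehat{F'}$ preserves $\cJ$. Its commutator with $\widehat g_j$ is
\[
\sigma^2\widehat g_{j+1}+B^2G\Cov_\rho(x,g_j)\widehat{F'} .
\]
The second term takes values in $\cJ$, so $g_{j+1}\in\cG$.

Put $\rho_t=e^{tg_{j+1}}\rho$. By \eqref{eq:tilt}, the identities \eqref{eq:silent} hold at $\rho_t$. They imply $\EE_{\rho_t}[x\mid F]=m(\rho_t)$. With $E_\delta=\{F>\sup F-\delta\}$, it follows that
\[
m(\rho_t)=\frac{\rho(xe^{tg_{j+1}}\mathbf 1_{E_\delta})}{\rho(e^{tg_{j+1}}\mathbf 1_{E_\delta})} .
\]
Taylor's formula gives $F'^2\le2\|F''\|_\infty(\sup F-F)$. Thus $|g_{j+1}|=|F'g_j'|\le C\sqrt\delta$ on $E_\delta$, and the denominator has positive real part when $|\operatorname{Im}t|<1/(C\sqrt\delta)$. Letting $\delta\downarrow0$ shows that $m(\rho_t)$ is entire. By Lemma~\ref{lem:krein} it is constant, so $\Cov_\rho(x,g_{j+1})=0$. This completes the induction.

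These covariances belong to $\cJ$. By \eqref{eq:tilt}, $m(e^g\rho)$ is therefore constant as $g$ ranges over the span of the $g_j$. Hence $\EE_\rho[x\mid\cB_F]=m(\rho)$. Lemma~\ref{lem:mirror} now shows that $m(\rho)$ satisfies (ii) and (iii) for every $\rho\in\cR$.

The numbers that satisfy (ii) and (iii) form a discrete set. For $A=0$ there is only one, and for $A\ne0$ they are centers of symmetry of a nonconstant continuous function. By Lemma~\ref{lem:loop}(1), $m(\rho_T^\omega)$ therefore does not change when all counts are moved continuously to time $T$. By \eqref{eq:silent}, it then equals its value $x_*$ for the empty history. Finally, \eqref{eq:silent} gives (i).

If $\lambda$ is injective, (i) says that $X(T)=x_*$ a.s. This is impossible by Lemma~\ref{lem:loop}(3), and the last assertion follows.
\end{proof}

For analytic injective intensities, nonlinear functions of the conditional mean fail as well.

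\begin{theorem}\label{th:2}
Let Assumptions~\ref{ass:1} and~\ref{ass:2} hold, and let $\lambda$ be real analytic and injective. Then no separated control is stationary. In particular, none is optimal.
\end{theorem}

\begin{proof}
Suppose that a separated control is stationary. Every $\rho\in\cR$ is responsive, since otherwise $x=\EE_\rho[x\mid\lambda]$ would be constant.

Next, $\cB$ is the Borel $\sigma$-field. Indeed, suppose that all derivatives of $f$ of order at least three agree at $x$ and $x+y$. Then $f(\cdot+y)-f$ is a bounded polynomial, hence a constant. The constant is zero because $f$ is bounded, and injectivity gives $y=0$. So countably many continuous generators of $\cB$ separate points.

Take $\theta^1,\theta^2,\theta^3\in\NN^n$ and a history $\omega$ without counts at $T$. For $t$ near $T$ and small $s_1,s_2\ge0$, add these bursts at the times $t-s_1-s_2$, $t-s_2$ and $t$. Let $H_t(s_1,s_2)$ be the value of $(m,\Theta)$ at the resulting filter at time $t$. By \eqref{eq:move} with $\eta=\theta^1+\theta^2+\theta^3$,
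\[
H_T(s)=H_T(0)+\Lambda s+o(|s|).
\]
The columns of $\Lambda$ are obtained by applying $w_{\theta^1}-w_0$ and $w_{\theta^1+\theta^2}-w_0$ to $(\drm m_\rho,\drm\Theta_\rho)$, where $\rho=\lambda^\eta\rho_T^\omega$.

We claim that $\det\Lambda=0$. Suppose not, and consider the disc with center $(\epsilon,\epsilon)$ and radius $\epsilon$. By Lemma~\ref{lem:loop}(1), $H_t\to H_T$ uniformly on it. For a small fixed $\epsilon$ and all $t$ near $T$, we therefore have
\[
|H_t(s)-H_T(0)-\Lambda s|\le r:=\epsilon/(2\|\Lambda^{-1}\|)
\]
on this disc. By Brouwer's theorem, the image of $H_t$ contains a disc of radius $r$. So there are two histories up to $t$ with the same mean whose values of $\Theta$ differ by $r$. But \eqref{eq:term} bounds this difference by $C\sqrt{T-t}$. This proves the claim.

After clearing denominators, Carlson's theorem extends $\det\Lambda=0$ to all real $\theta^1,\theta^2,\theta^3$. Hence, at each $\rho\in\cR$, some combination $\kappa_1\drm\Theta_\rho+\kappa_2\drm m_\rho$ with $(\kappa_1,\kappa_2)\ne0$ satisfies \eqref{eq:const}. Merge channels as in Step~1 above. Since $\widehat\partial m=1$ and $\widehat\ell_1m=\Cov_\rho(x,\ell_1)$, Lemma~\ref{lem:tan}(2) yields
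\begin{equation}\label{eq:dep}
\widehat\ell_1\Theta-\Cov_\rho(x,\ell_1)\,\widehat\partial\Theta=0\qquad\text{on }\cR .
\end{equation}

Fix $\rho\in\cR$ and let $[\psi]$ denote $h\mapsto\rho(h\psi)$. By Lemma~\ref{lem:alg} and \eqref{eq:tilt}, \eqref{eq:dep} holds at $h\rho$ as a rational identity in $h\in L^\infty(\RR)$. Both derivations send $[\lambda_1]$ to $[\lambda_1']$. By \eqref{eq:forms}, the coefficient of $[\lambda_1]^{-3}$ in \eqref{eq:dep} is
\[
2\,[x\lambda_1]^2[\lambda_1']^2\,\bigl([1]^2-[1][x\ell_1]+[x][\ell_1]\bigr)\big/[1]^3 .
\]
None of the functions $x\lambda_1$, $\lambda_1'$, $1$, $\lambda_2,\dots,\lambda_n$ is a multiple of $\lambda_1$. So the quadratic factor vanishes on the hyperplane $[\lambda_1]=0$. Restricting further to $[1]=0$ shows that $x$ or $\ell_1$ lies in the span of $1$ and $\lambda_1$.

The first case is impossible because $x$ is unbounded. The second gives $\lambda_1'=\lambda_1(c+c'\lambda_1)$ for constants $c,c'$. A bounded nonconstant solution of this equation joins two distinct equilibria, one of which must be $0$. This contradicts $\inf\lambda_1>0$.
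\end{proof}

\begin{remark}
The proof also gives a direction of improvement. Let $u$ be the CE control, and suppose that the conclusions of Theorem~\ref{th:1} fail. The proof of that theorem uses stationarity only through \eqref{eq:uT} and \eqref{eq:affine}. Hence $\EE|\Theta(\Pi(T))|>0$. Define $v$ by
\[
v(t)-K_1(t)z^v(t)=\sgn\bigl(B\Theta(\Pi(t-))\bigr)\mathbf 1_{\{t>T-h\}} .
\]
By \eqref{eq:var} and \eqref{eq:Psi} below, the derivative of $J$ in this direction is $-\frac16|B|^3G^2h^3\bigl(\EE|\Theta(\Pi(T))|+o(1)\bigr)$ as $h\downarrow0$.
\end{remark}

\section{Linear-Quadratic Illustrations}\label{sec:app}
\subsection{The Trading Model and the Linear Ansatz}

\citet[Section~4]{xiongyang} consider a state with drift $\vartheta(\bar X-x)-\varrho u$, volatility $\sigma$, a fixed initial value, and compound Poisson jumps with two sizes. Their cost is $\EE[X(T)^2-k_1X(T)+k_2\int_0^Tu^2\drm t]$, and their intensities are
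\[
\lambda_k(x)=\bar a\Bigl[(1-\varepsilon)p_k(x)+\frac\varepsilon n\Bigr],\qquad p_k(x)=\frac{e^{-\beta_p(y_k-x)^2}}{\sum_je^{-\beta_p(y_j-x)^2}} .
\]
Their ansatz for the first adjoint process is $\alpha(t)=M(t)(P(t)X(t)+Q(t))$, with deterministic $P,Q\in C^1[0,T]$.

\begin{corollary}\label{cor}
Let $T,\vartheta,\varrho,\sigma,k_2,\bar a,\beta_p>0$ and $0<\varepsilon<1$, and let $y_1,\dots,y_n$ be distinct with $n\ge2$. For all values of the other parameters, no separated control is stationary in this model. In particular, the CE control is strictly suboptimal, and the ansatz holds for no control that satisfies the maximum principle.
\end{corollary}

\begin{proof}
After rescaling the control, Assumption~\ref{ass:1} holds with $A=-\vartheta$, $B=-\varrho/\sqrt{k_2}$ and $G=1$. We have $p_k'=2\beta_pp_k(y_k-\sum_jy_jp_j)$. Thus every derivative of $p_k$ is a polynomial in $p_1,\dots,p_n$, and Assumption~\ref{ass:2} holds. The derivative of $\sum_ky_kp_k$ is $2\beta_p$ times the variance of the levels under $(p_k(x))_k$, which is positive. So $\lambda$ is analytic and injective, and Theorem~\ref{th:2} applies. Finally, the ansatz and the maximum principle together give the separated control $u=\frac{\varrho}{2k_2}(P\widehat X+Q)$; see \citet[Section~4.2]{xiongyang}.
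\end{proof}

The corollary does not say how large the loss is. It is therefore consistent with the very small differences in the simulations of \citet{xiongyang}.

\subsection{A Symmetric Problem in Which Certainty Equivalence Holds}

The exception in Theorem~\ref{th:1} cannot be removed. The next result applies, for example, to the single intensity $\lambda_1(x)=1+e^{-x^2}$.

\begin{proposition}\label{prop}
Let Assumptions~\ref{ass:1} and~\ref{ass:2} hold. Suppose that $\mu$ and $\nu$ are symmetric, that $b=\bar x=q_1=q_2=0$, and that each $\lambda_k$ is even with $\sup_x|x\ell_k(x)|<\infty$. Then the CE control is $u\equiv0$, and it is optimal for all sufficiently small $G>0$.
\end{proposition}

\begin{proof}
Here $K_0=0$, and under $u\equiv0$ every posterior is symmetric. So $u\equiv0$ is the CE control. Let $u$ be admissible, and put $z=z^u$ and $\widehat\xi=\EE[\xi(T)\mid\cF_T^Y]$. Since the law of $\xi$ does not depend on $u$,
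\[
J(u)-J(0)=\EE\int_0^Tu^2\drm t+G\,\EE\bigl[z(T)^2+2z(T)\widehat\xi\,\bigr]\ge\EE\int_0^Tu^2\drm t-G\,\EE\widehat\xi^{\,2}.
\]
Let $M_\pm$ be the likelihood $M(T)$ evaluated along $\pm\xi+z$, and let $D=\log(M_+/M_-)$. The symmetry of $\xi$ under $\QQ$ gives $\widehat\xi=\EE[\xi(T)\tanh(D/2)\mid\cF_T^Y]$. Hence $\EE\widehat\xi^{\,2}\le\EE[\xi(T)^2D^2]$.

Since $\lambda$ is even, $M_-$ is also the likelihood along $\xi-z$. We have
\[
|f_k(x+y)-f_k(x-y)|\le C|y|/(1+|x|).
\]
For $|y|\le|x|/2$ this follows from the mean value theorem, and otherwise from the bound $C\min(|y|,1)$. The same estimate holds for $a$. Given the path $\xi$, the $Y_k$ have bounded intensities. Therefore
\[
\EE[\xi(T)^2D^2]\le C\int_0^T\EE\Bigl[\frac{\xi(T)^2z(s)^2}{(1+|\xi(s)|)^2}\Bigr]\drm s\le C\int_0^T\EE z(s)^2\drm s\le C\,\EE\int_0^Tu^2\drm t .
\]
The middle step uses that the conditional mean of $\xi(T)^2$, given the past at time $s$, is at most $C(1+\xi(s)^2)$. The constant does not depend on $G$ or $u$, which proves the claim.
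\end{proof}

\section{Conclusion}\label{sec:concl}

Under Assumptions~\ref{ass:1} and~\ref{ass:2}, the CE control can satisfy the maximum principle only if its terminal estimate does not depend on the observations. When $A\ne0$, this forces all intensities to be even about one point. For analytic injective intensities, no separated control is optimal.

The proof uses a scalar state, smooth intensities, and finite-variation jumps with an exponential moment. It does not cover vector states, or the $C^1$ intensities and more general jumps allowed in the maximum principle of \citet{xiongyang}. It also gives no explicit lower bound on the loss of the CE control.

\appendix
\section{Proofs of the Lemmas}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:loop}]
Fix a history with $N$ counts. For a continuous path $z$, let $\widehat\xi_t[z]$ be the mean of $\xi(t)$ under the normalized weight in \eqref{eq:loop}. The weight lies between two positive constants that depend on $N$. It is Lipschitz in $z$ for the supremum norm on $[0,t]$, uniformly in $\xi$. So $\widehat\xi_t[z]$ is bounded and Lipschitz in $z$, and Picard iteration gives a unique solution of
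\[
\dot z(t)=Az(t)+BU\bigl(t,z(t)+\widehat\xi_t[z]\bigr),\qquad z(0)=0 .
\]
Bayes' formula identifies $\bar\rho_t^\omega$ with $\Pi(t)$.

For fixed $N$ the solutions are uniformly Lipschitz in time. The process $\xi$ is a.s.\ continuous at each fixed time. Thus, when the count times converge, every uniform limit point of the solutions solves the equation for the limiting history. Uniqueness and dominated convergence give (1). It\^o's formula gives (2).

The measure $\rho_T^\omega$ lies between two positive multiples of the law of $\xi(T)+z(T)$. That law has an exponential moment by Assumption~\ref{ass:1}, and a positive continuous density because $\sigma>0$. This is (3).

For (4), Gronwall's inequality gives $|z(t)|\le C+C\int_s^t\EE[|\xi(r)|\mid\cF_r^Y]\drm r$. Now apply Jensen's inequality.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:term}]
Write $\langle\pi\rangle=\pi(1+|x|^p)$, where $p$ may increase from line to line. Put $\pi^k=\lambda_k\pi/\pi(\lambda_k)$ and $\delta(t)=U(t,\widehat X(t))-K_1(t)\widehat X(t)-K_0(t)$.

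\emph{Step 1: the first variation.} Let $S$ be the time integral in \eqref{eq:square}. Replacing $u$ by $u+\epsilon v$ shifts $X$ by the bounded process $\epsilon z^v$. It multiplies $M(T)$ by at most $\exp(C|\epsilon|(1+\sum_kY_k(T)))$. The counts have all exponential moments under $\PP$, so we may differentiate under $\EE^\QQ$. The derivative of $J$ is
\[
2\EE\int_0^T\delta\,(v-K_1z^v)\,\drm t+\sum_k\EE\Bigl[S\int_0^Tz^v(s)\ell_k(X(s-))\bigl(\drm Y_k(s)-\lambda_k(X(s))\drm s\bigr)\Bigr].
\]
Let $R_s(x,\pi)$ be the expected value of $\int_s^T(u-K_1X-K_0)^2\drm t$ in the closed loop, when at time $s$ the state is $x$ and the filter is $\pi$.

Under $\QQ$, the Mecke formula \citep[Theorem~4.1]{last} replaces the expected sum over the points of $Y_k$ by a time integral in which a point is added at $s$. Adding this point leaves the past unchanged, multiplies $M(s)$ by $\lambda_k(X(s))$, and replaces $\Pi(s)$ by $\Pi(s)^k$. The part of $S$ accumulated before $s$ cancels against the $\drm s$ term. So the second sum equals $\EE\int_0^Tz^v(s)\Psi(s)\drm s$, where
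\[
\Psi(s)=\sum_k\Pi(s)\Bigl(\lambda_k'\bigl[R_s(\cdot,\Pi(s)^k)-R_s(\cdot,\Pi(s))\bigr]\Bigr).
\]
The measure $|\lambda_k'|\pi$ is bounded by $C\pi$ and also by $C\pi^k$. Lemma~\ref{lem:loop}(4) therefore gives $|\Psi(s)|\le C(T-s)\langle\Pi(s)\rangle$.

The process $\tilde v=v-K_1z^v$ ranges over all bounded predictable processes. With $\Gamma(s,t)=\exp\int_t^s(A+BK_1(r))\drm r$, we have $z^v(s)=B\int_0^s\Gamma(s,t)\tilde v(t)\drm t$. Hence the derivative of $J$ is
\begin{equation}\label{eq:var}
\EE\int_0^T\tilde v(t)\Bigl(2\delta(t)+B\,\EE\Bigl[\int_t^T\Gamma(s,t)\Psi(s)\drm s\Bigm|\cF_t^Y\Bigr]\Bigr)\drm t .
\end{equation}
By stationarity, the expression in parentheses vanishes a.e. In particular,
\begin{equation}\label{eq:crude}
|\delta(t)|\le C(T-t)^2\langle\Pi(t)\rangle .
\end{equation}
For given marks, the count times have a positive density on the simplex. By Lemma~\ref{lem:loop}(1), \eqref{eq:crude} therefore holds for every $t$ and every history.

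\emph{Step 2: short-time stability.} Start the closed loop at time $s$ from a law $\pi$. For $\varphi\in\cA$ and $t\ge s$,
\begin{equation}\label{eq:stab}
\|\varphi(X(t))-\varphi(X(s))\|_{L^2}+\|\Pi(t)(\varphi)-\pi(\varphi)\|_{L^2}\le C\sqrt{t-s}\,\langle\pi\rangle .
\end{equation}
The first term is bounded by It\^o's formula and Lemma~\ref{lem:loop}(4). For the second, it then suffices to bound $\EE[\varphi(X(s))-\pi(\varphi)\mid\cF_t^Y]$. If there is no count in $(s,t]$, the weight in Bayes' formula is $1+O(t-s)$, so this quantity is $O(t-s)\langle\pi\rangle$. Given $X(s)$, a count has probability at most $C(t-s)$. On that event Jensen's inequality gives the required bound.

\emph{Step 3: the expansion.} We have $u-K_1X-K_0=\delta-K_1(X-\widehat X)$ for a.e.\ $t$, and $K_1(T)^2=B^2G^2$. Let $\pi$ be $\Pi(s)$ or $\Pi(s)^k$. By \eqref{eq:crude}, \eqref{eq:stab} and the Cauchy--Schwarz inequality,
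\[
\pi\Bigl(\bigl|R_s(\cdot,\pi)-B^2G^2(T-s)(x-m(\pi))^2\bigr|\Bigr)\le C(T-s)^{3/2}\langle\pi\rangle .
\]
Consequently,
\begin{equation}\label{eq:Psi}
\bigl|\Psi(s)+B^2G^2(T-s)\Theta(\Pi(s))\bigr|\le C(T-s)^{3/2}\langle\Pi(s)\rangle .
\end{equation}
The functional $\Theta(\pi)$ is a polynomial in finitely many $\pi(\varphi)$ and in the bounded quantities $1/\pi(\lambda_k)$. So \eqref{eq:stab} also gives, for $s\ge t$,
\[
\EE\bigl[|\Theta(\Pi(s))-\Theta(\Pi(t))|\bigm|\cF_t^Y\bigr]\le C\sqrt{s-t}\,\langle\Pi(t)\rangle .
\]
Insert these two estimates and $\Gamma(s,t)=1+O(s-t)$ into the vanishing expression in \eqref{eq:var}. This proves \eqref{eq:term} almost everywhere, and continuity extends it to all histories.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:krein}]
Put $\rho_t=e^{tg}\rho$ and $m(t)=m(\rho_t)$. Choose $c>0$ with $\rho(e^{c|x|})<\infty$. For real $t$, the entropy inequality gives
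\[
c\,|m(t)|\le t\bar\rho_t(g)-\log\bar\rho(e^{tg})+\log\bar\rho(e^{c|x|}).
\]
As $t\to+\infty$, both $\bar\rho_t(g)$ and $t^{-1}\log\bar\rho(e^{tg})$ tend to the essential supremum of $g$. As $t\to-\infty$, both tend to the essential infimum. Hence $m(t)=o(|t|)$ on $\RR$.

We use Krein's theorem \citep[Chapter~6]{rr} in the following form. Suppose that a nonzero entire function $m$ is a quotient of bounded holomorphic functions in each half-plane $\pm\operatorname{Re}t>0$. Then it is of exponential type, and its type is $\max_\pm\limsup_{t\to+\infty}t^{-1}\log|m(\pm t)|$.

Here $m(t)=\rho(xe^{tg})/\rho(e^{tg})$. The numerator and the denominator become bounded in these half-planes after multiplication by $e^{\mp t\|g\|_\infty}$. So $m$ has exponential type zero, and so does $(m(t)-m(0))/t$. A function of exponential type zero that is bounded on $\RR$ is constant, by Bernstein's inequality \citep[Chapter~11]{boas}. Since $(m(t)-m(0))/t$ tends to zero on $\RR$, it vanishes identically.
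\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:alg}]
By Lemma~\ref{lem:tan}, the operators $\partial$, $\ell_k$ and $\Xi_{f_k,0}$ are tangent. We have
\[
[\partial,g]=g',\qquad[\partial,\Xi_{F,0}]=\Xi_{F',0}+AF',\qquad[\Xi_{F,0},g]=\sigma^2F'g' .
\]
Together with $\Xi_{F,\beta}=\Xi_{F,0}+\beta F'$, these relations prove the first assertion. They also show that $\cG$ contains every $\ell_k^{(j)}$ and is stable under every map $g\mapsto\ell_k^{(j)}g'$. We claim that
\begin{equation}\label{eq:mono}
\ell_{k_1}^{(\alpha_1)}\cdots\ell_{k_r}^{(\alpha_r)}\in\cG\qquad\text{whenever }\alpha_1+\dots+\alpha_r\ge2r-2 .
\end{equation}
This holds for $r=1$. Let $r\ge2$, assume it for $r-1$, and fix $k_1,\dots,k_r$. Consider the linear map from $\RR[y_1,\dots,y_r]$ to $C_b^\infty$ that sends $y^\alpha$ to the product in \eqref{eq:mono}. Put $s_i=\sum_{j\ne i}y_j$. The image of $s_iy^\alpha$ is
\[
\ell_{k_i}^{(\alpha_i)}\Bigl(\prod_{j\ne i}\ell_{k_j}^{(\alpha_j)}\Bigr)' ,
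\]
which lies in $\cG$ if $\sum_{j\ne i}\alpha_j\ge2r-4$. The polynomials $s_iy^\alpha$ with this property span an ideal. It suffices to show that this ideal contains all homogeneous polynomials of degree $2r-2$.

We argue by duality. Let $p$ be homogeneous of degree $2r-2$, and suppose that $\partial^\alpha\sum_{j\ne i}\partial_jp=0$ whenever $|\alpha|=2r-3$ and $\alpha_i\le1$. We must show that $p=0$. The hypothesis says that $\sum_{j\ne i}\partial_jp$ is divisible by $y_i^2$. Hence
\[
p_i=p|_{y_i=0}\qquad\text{and}\qquad\tilde p_i=(\partial_ip)|_{y_i=0}
\]
are invariant under a common translation of their $r-1$ variables. Such a polynomial is determined by its restriction to any coordinate hyperplane.

Let $j\ne i$. The polynomials $p_i$ and $p_j$ agree when $y_i=y_j=0$. So $p_i$ is obtained from $p_j$ by renaming $y_i$ as $y_j$. It follows that
\[
\tilde p_i|_{y_j=0}=(\partial_ip_j)|_{y_i=0}=(\partial_jp_i)|_{y_j=0},
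\]
and therefore $\tilde p_i=\partial_jp_i$. Summing over $j\ne i$ gives $(r-1)\tilde p_i=0$. Thus $\tilde p_i=0$ and $p_i$ is constant, and $p_i=0$ by homogeneity. So $y_1^2\cdots y_r^2$ divides $p$. Since $p$ has degree $2r-2$, it is zero. This proves \eqref{eq:mono}.

By \eqref{eq:mono}, $\cG$ contains $h$ and $\ell_kh$ for every polynomial $h$ in the functions $\ell_i^{(j)}$ with $j\ge2$. These functions are bounded and generate $\cB$. Every element of $L^\infty(\cB)$ is therefore an a.e.\ limit of a uniformly bounded sequence of such polynomials, which proves the second assertion.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mirror}]
If $F'$ had no zero, $F$ would be injective and (b) would fail. So $O=\{F'\ne0\}$ is a nonempty proper open subset of $\RR$.

Put $V=F'\partial$, so that $VF=F'^2$ and $V^2F=2F'^2F''$. Let $\cT$ consist of the functions $\chi(F,VF,\dots,V^jF)$, where $j\ge1$ and $\chi$ is smooth and vanishes when its second argument is below some positive number. The space $\cT\subset C_b^\infty$ is stable under $V$ and under multiplication by $F''$, and it generates $\cB_F$ on $O$. With $m=m(\rho)$ and $\beta=\beta(\rho)$, define
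\[
p_j=(\sigma^2\partial+Ax+\beta)^j(x-m).
\]
These are polynomials in $x$ and $m$. We claim that
\begin{equation}\label{eq:ind}
\bar\rho(\varphi F'^jp_j)=0\qquad\text{for all }j\ge0,\ \varphi\in\cT,\ \rho\in\cR' .
\end{equation}
For $j=0$ this is (b). Suppose that it holds for $j$, so that its left side belongs to $\cJ$. With $\Xi=\Xi_{F,\beta}$,
\[
\Xi(\varphi F'^jp_j)=\varphi F'^{j+1}p_{j+1}+\sigma^2\bigl(V\varphi+(j+\tfrac12)F''\varphi\bigr)F'^jp_j .
\]
The last term has integral zero by the induction hypothesis. Put $\dot m=\bar\rho(\Xi(x-m))$. Then (a) gives
\begin{equation}\label{eq:step}
\bar\rho(\varphi F'^{j+1}p_{j+1})=-\dot m\,\bar\rho(\varphi F'^j\partial_mp_j).
\end{equation}
For $j=0$ this reads $\bar\rho(\varphi F'p_1)=\dot m\,\bar\rho(\varphi)$. Let $\varphi$ increase to $\mathbf 1_O/|F'|$. The left side stays bounded by $\bar\rho(|p_1|)$. On the other hand $\bar\rho(\mathbf 1_O/|F'|)=\infty$, because $F'$ is Lipschitz and vanishes at a finite endpoint of a component of $O$, while the density of $\rho$ is locally bounded below. Hence $\dot m=0$, and \eqref{eq:step} proves \eqref{eq:ind}.

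Fix $\rho\in\cR'$ and put $\varsigma=\sgn F'$. Let $\kappa$ be the conditional law of $x$ given $\cB_F$, at a point of $O$. For almost every such point, $\kappa$ has an exponential moment and is carried by a countable subset of $O$ on which $F$ and $|F'|$ are constant. By \eqref{eq:ind}, $\kappa(\varsigma^jp_j)=0$ for all $j$. We also have
\[
\sum_{j\ge0}\frac{t^j}{j!}p_j=(x-m+\sigma^2t)\exp\bigl(t(Ax+\beta)+\tfrac12A\sigma^2t^2\bigr).
\]
It follows that $\kappa\bigl((x-m+\sigma^2\varsigma t)e^{\varsigma t(Ax+\beta)}\bigr)=0$ for small $t$. By analytic continuation this holds for all imaginary $t$. Therefore
\[
\kappa\bigl(\varsigma e^{i\tau\varsigma(Ax+\beta)}\bigr)=O(1/\tau)\qquad\text{as }\tau\to\infty .
\]
The left side is an absolutely convergent sum of exponentials. Averaging it against $e^{-i\tau y}$ shows that, for every $y\in\RR$,
\[
\kappa(\varsigma=1,\ Ax+\beta=y)=\kappa(\varsigma=-1,\ Ax+\beta=-y).
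\]

If $A=0$ and $\beta\ne0$, the choices $y=\pm\beta$ give $\kappa=0$. So $A=0$ forces $\beta=0$.

If $A\ne0$, the reflection about $-\beta/A$ preserves $\kappa$ and reverses the sign of $F'$ on its atoms. By (b), $m=\kappa(x)=-\beta/A$. Moreover, $F'(2m-x)=-F'(x)$ for a.e.\ $x\in O$, and so for all $x\in O$. The reflection therefore preserves $O$, and the identity holds trivially on the complement. Integrating from $m$ shows that $F$ is even about $m$.
\end{proof}

\end{document}
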